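# Pool Again: The Exact Depth–Width Tradeoff for Predicting Trained Models from Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

ModelPred (Zeng et al., 2021) predicts the parameters of a trained model from a single sum of per-example features. We determine how accurate such a predictor can be, and what is gained by pooling several times. For $\ell_2$-regularized linear models with smooth convex losses, in high dimension and on large datasets, the optimal error with $r$ poolings of width $m$ is

$$\Theta\big((\log m)^{-(3r-1)/2}\big).$$

We also find the exact exponent for every higher integer order of smoothness. The lower bounds hold at constant condition number, with exact real arithmetic and arbitrary decoders. They separate the two convex base models of ModelPred. With one pooling, error $\varepsilon$ costs width $d^2\,\mathrm{poly}(1/\varepsilon)$ for logistic regression, but $2^{\Theta(1/\varepsilon)}$ for the squared-hinge SVM below a sharp regularization threshold. At polynomial width, this SVM needs $\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ poolings.

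## 1 Introduction

> *How many sums over a training set determine the model trained on it? How much does it help to choose some of the sums after seeing the others? Are all well-conditioned training problems equally easy to predict?*

Data valuation, data selection and memorization analysis retrain a model on many datasets. Zeng et al. (2021) replace this retraining by a DeepSets network $\rho(\sum_i\phi(z_i))$ that outputs the trained parameters. Gradient descent also sees the data only through sums, but it chooses each sum in light of the previous ones. Their network must choose all its sums in advance.

Existing theory does not measure the cost of this restriction. Zeng et al. bound the derivative of the data-to-model map and apply a general approximation theorem. For $n$ examples in dimension $d$, the resulting size bound is exponential in $nd$ and does not involve pooling. Universality results for DeepSets give width $\Theta(nd)$, which is enough to store the dataset. Lower bounds for non-interactive learning (Dagan and Feldman, 2020) cover one round and become trivial for well-conditioned problems.

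This paper makes three contributions.

**#1: An optimal predictor.** For smooth losses, the first pooling reduces the error by a factor of order $\log m$, and each later one by $(\log m)^{3/2}$. The extra square root arises because the remaining error can be confined to a known ellipsoid, which is much cheaper to cover than a ball.

**#2: A matching lower bound at every fixed depth.** For any predictor, we construct two unweighted datasets whose pooled vectors agree exactly in every layer, but whose trained models are far apart. No training objective for the predictor can repair this. For Lipschitz predictors, the same bound holds on average over an explicit distribution.

**#3: A separation between base models.** One pooling of polynomial width suffices for logistic regression. For the SVM, no predictor of polynomial width saves more than a $\log\log(1/\varepsilon)$ factor over the $O(\log(1/\varepsilon))$ steps of gradient descent.

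## 2 Approach

### 2.1 Preliminaries

Let $B$ be the closed unit ball of $\mathbb R^d$ and $Y$ a compact metric space of labels. A dataset $S$ is a multiset of $n$ points $z=(x,y)\in Z=B\times Y$, which we identify with its empirical measure. For a fixed $\lambda>0$ and a probability measure $\mu$ on $Z$, the trained model is

$$\mathcal A(\mu)=\arg\min_\theta L(\theta;\mu),\qquad L(\theta;\mu)=\int\ell(\langle\theta,x\rangle,y)\,d\mu+\frac\lambda2\|\theta\|^2 .$$

We write $\psi(u,y)=\partial_u\ell(u,y)$.

**Definition 1 (Smoothness class).** For an integer $s\ge1$, a loss belongs to $\mathcal L_s$ if $\psi$ is jointly continuous and nondecreasing in $u$, $|\psi(0,y)|\le1$, and both $\psi$ and $\partial_u^{s-1}\psi$ are 2-Lipschitz in $u$.

The logistic loss $\log(1+e^{-yu})$ and the SVM loss $\frac12(1-yu)_+^2$, with $y=\pm1$, belong to $\mathcal L_1$. The class $\mathcal L_s$ contains the *ripple loss*

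$$\ell_s(u,y)=\tfrac12(u-1)^2+y^{s+1}\sin(u/y),\qquad y\in[0,1],$$

whose second term is defined to be zero at $y=0$.

For all these losses, strong convexity and smoothness give

$$\lambda\|\theta-\mathcal A(\mu)\|\le\|\nabla L(\theta;\mu)\|\le(\lambda+2)\|\theta-\mathcal A(\mu)\|.\tag{1}$$

Taking $\theta=0$ and then $\theta=\mathcal A(\mu')$ yields

$$\|\mathcal A(\mu)\|\le1/\lambda,\qquad\|\mathcal A(\mu)-\mathcal A(\mu')\|\le\lambda^{-1}(1+2/\lambda)\,\|\mu-\mu'\|_1.\tag{2}$$

### 2.2 Problem Formulation

**Definition 2 (Pooling predictor).** An $(r,m)$-predictor computes

$$h_t=\frac1n\sum_{i=1}^n\phi_t(z_i;h_1,\dots,h_{t-1})\in\mathbb R^m\quad(1\le t\le r),\qquad\widehat{\mathcal A}(S)=\rho(h_1,\dots,h_r).$$

Each $\phi_t$ is continuous in $z$. Otherwise the maps are arbitrary, and they may depend on $n$. The optimal error is

$$\mathcal E_\ell(r,m)=\inf_{\widehat{\mathcal A}}\ \sup_{|S|=n}\|\widehat{\mathcal A}(S)-\mathcal A(S)\|.$$

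ModelPred has $r=1$. Stacked DeepSets are also covered, since the hidden state of an example is a function of that example and the earlier pooled vectors. Running $r$ steps of gradient descent gives an $(r,d)$-predictor.

### 2.3 Algorithm

Our predictor maintains a list of small balls, one of which contains $\mathcal A(S)$. One pooling gives a polynomial model of the gradient on every ball. The predictor then averages over candidates whose estimated gradient is small.

It uses feature maps $F,W$ from Lemma 1 and a fixed finite set $U$ from Lemma 2, both in Appendix A.1. Let $J=J(s)\ge1$ be a sufficiently large constant and $K=(1+6/\lambda)/\lambda$.

> **Algorithm 1: Repeated pooling with degree $k$**
>
> Start with radius $\delta_0=1/\lambda$ and the list of centers $\mathcal C_0=(0)$. For $t=1,\dots,r$:
>
> 1. Set $\eta_t=J(\delta_{t-1}/k)^s$. Take $F,W$ for radius $\delta_{t-1}$ and accuracy $\eta_t$.
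> 2. Pool $G_o=\frac1n\sum_ix_iF(o,z_i)^\top$ for all $o\in\mathcal C_{t-1}$. If $t=1$, also pool $\Sigma=\frac1n\sum_ix_ix_i^\top$.
> 3. Let $\theta_t$ be the average of $T=-G_oW(\Delta)/\lambda$ over $(o,\Delta)\in\mathcal C_{t-1}\times B$, with density proportional to $\big(2\eta_t-\lambda\|o+\delta_{t-1}\Delta-T\|\big)_+$.
> 4. Set $\mathcal C_t=(\theta_t+K\eta_t\Sigma^{1/2}p)_{p\in U}$ and $\delta_t=5K\eta_t/\sqrt k$.
>
> Return $\theta_r$.

## 3 Characterization of the Optimal Prediction Error

Define the exponent $\gamma$ by

$$\gamma(1,s)=s,\qquad\gamma(r+1,s)=s\big(\gamma(r,s)+\tfrac32\big).\tag{3}$$

Equivalently, $\gamma(r,s)=(s+\frac12)(1+s+\dots+s^{r-1})-\frac12$. In particular, $\gamma(r,1)=(3r-1)/2$.

**Theorem 1.** *Fix $\lambda>0$ and integers $r,s\ge1$. There is a constant $C$ such that the following hold for all $m\ge C$.*

*(a) If $d\le m^{1/6}$, then $\mathcal E_\ell(r,m)\le C(\log m)^{-\gamma(r,s)}$ for every $\ell\in\mathcal L_s$ and every $n$.*

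*(b) If $d\ge C\log m$ and $n\ge m^C$, then $\mathcal E_{\ell_s}(r,m)\ge C^{-1}(\log m)^{-\gamma(r,s)}$.*

Some lower bound on $n$ is necessary in (b), because $O(nd)$ pooled features can determine the whole dataset (Dym and Gortler, 2025).

The next two results concern the base models of ModelPred. Their constants do not depend on $r$.

**Theorem 2.** *For the SVM loss and $0<\lambda<1/4$, there is $C=C(\lambda)$ such that the following hold for all $r\ge1$ and $m\ge C$.*

*(a) If $d\le m^{1/6}$, then $\mathcal E(r,m)\le C^r(\log m)^{-(3r-1)/2}$.*

*(b) If $d\ge Cr^2\log(rm)$ and $n\ge(rm)^{Cr}$, then $\mathcal E(r,m)\ge(Cr)^{-r}\,(r\log(rm))^{-(2r-1)}$.*

**Theorem 3.** *For the logistic loss and $\lambda>0$, there is $C=C(\lambda)$ such that $\mathcal E(1,m)\le\varepsilon$ whenever $0<\varepsilon\le1$ and $m\ge d^2(2/\varepsilon)^C$.*

All the upper bounds are attained with continuous $\phi_t$ and $\rho$. By uniform approximation, ReLU networks of the same pooling width attain them with arbitrarily small additional error. We do not bound the sizes of their other layers.

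ModelPred is trained for average error over a distribution of datasets. The lower bounds extend to that criterion under a Lipschitz assumption.

**Theorem 4.** *In the setting of Theorem 1(b) or 2(b), after enlarging $C$, there is a distribution over datasets on which the same lower bound holds for $\mathbb E\|\widehat{\mathcal A}(S)-\mathcal A(S)\|$. It applies to every $(r,m)$-predictor whose encoders take values in $[-1,1]^m$ and whose maps $\phi_t(z;\cdot)$ and $\rho$ are $m$-Lipschitz, with features and pooled vectors measured in $\ell_\infty$.*

The hard datasets form a chain of $r$ links. Link $t$ hides a force on the $t$-th block of parameters behind a high-degree Boolean function, such as a parity. The support of block $t-1$ is the key to this function. Each pooling reveals only one more key, so the last force stays hidden. The forces decay along the chain according to (3).

## 4 Applications

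In this section $\varepsilon\to0$, and error $\varepsilon$ is required for every dataset size $n$.

*How much is one more pooling worth?*

**Depth Hierarchy.** Take $d=\lceil1/\varepsilon\rceil$. By Theorem 1, the optimal width for $\ell_s$ is $\exp\Theta(\varepsilon^{-1/\gamma(r,s)})$. The logarithm of the width has the following orders.

| | $r=1$ | $r=2$ | $r=3$ |
|---|---|---|---|
| $s=1$ | $\varepsilon^{-1}$ | $\varepsilon^{-2/5}$ | $\varepsilon^{-1/4}$ |
| $s=2$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/7}$ | $\varepsilon^{-1/17}$ |

Thus, for a single convex loss, removing one pooling costs a superpolynomial increase in width at every fixed depth.

*Which base models can be predicted from one pooling?*

**Logistic Regression and SVM.** Logistic regression needs only polynomial width, by Theorem 3. For the SVM with $\lambda<1/4$ and $1/\varepsilon\le d\le2^{1/\varepsilon}$, Theorem 2 with $r=1$ shows that the optimal width is $2^{\Theta(1/\varepsilon)}$.

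The threshold $1/4$ is sharp. At the optimum $\theta$, the margins $u_i=y_i\langle\theta,x_i\rangle$ satisfy

$$\lambda\|\theta\|^2=\frac1n\sum_iu_i(1-u_i)_+\le\frac14 .$$

If $\lambda\ge1/4$, no margin exceeds 1. Then $\theta=(\Sigma+\lambda I)^{-1}\frac1n\sum_iy_ix_i$, and width $d^2+d$ gives zero error.

*Can a predictor be much shallower than the solver it replaces?*

**Comparison with Gradient Descent.** Consider the SVM with $\lambda<1/4$ and $\log^4(1/\varepsilon)\le d\le1/\varepsilon$. Let $m=\lceil(d/\varepsilon)^a\rceil$ for a fixed $a\ge6$. For $r\le\log(1/\varepsilon)$, both parts of Theorem 2 apply and give $\mathcal E(r,m)=(\log(1/\varepsilon))^{-\Theta(r)}$. The optimal number of poolings is therefore

$$\Theta\!\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right).$$

Gradient descent uses $O(\log(1/\varepsilon))$ poolings of width $d$.

## 5 Related Work

**Predicting the Outcome of Training.** Datamodels (Ilyas et al., 2022) and deletion sketches (Gunn, 2026) predict model behavior on subsets of a known training set. Like Zeng et al. (2021), we allow unseen examples. Jiang et al. (2026) show that one pooling of growing width can attain the efficiency of maximum likelihood in a regular parametric model of fixed dimension. We assume no statistical model and let the dimension grow.

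**Width of Set Networks.** For DeepSets (Zaheer et al., 2017), universality requires and is achieved at width $\Theta(nd)$ (Wagstaff et al., 2022; Dym and Gortler, 2025; Syed et al., 2026). Zweig and Bruna (2022) separate DeepSets with analytic activations from pairwise networks. Bhattacharyya (2026) proves parameter lower bounds for stacked DeepSets with noisy sums on Boolean inputs. None of these concerns the data-to-model map or gives a rate for each number of poolings.

**Learning with Limited Interaction.** The closest lower bound is due to Dagan and Feldman (2020), who use moment matching against nonadaptive statistical queries. For convex linear models, their bound is exponential in a small power of the minimum of the dimension, the inverse accuracy and a condition number. They leave multiple rounds open. In the pooling model, our bounds cover every fixed number of rounds, have the exact exponent, and hold at constant condition number.

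On the algorithmic side, polynomial statistics give one-round summaries of generalized linear models (Huggins et al., 2017; Zheng et al., 2017). Theorem 3 combines that idea with random projection and is close to the kernel construction of Shalev-Shwartz et al. (2011). We include it mainly for contrast with Theorem 2.

**Sources of the Techniques.** Hiding a parity by Bessel's inequality is standard for statistical queries (Kearns, 1998; Blum et al., 1994), and Kasiviswanathan et al. (2011) use a masked parity to force adaptivity. Chains of hidden directions go back to Nemirovski (1994). Our use of a dual polynomial follows Sherstov (2011). Lemma 2 adapts the Gaussian-shift proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991). Lemma 6 is in the spirit of topological constructions of equal-weight quadrature (Seymour and Zaslavsky, 1984; Kane, 2015).

## 6 Conclusion

Strong convexity and smoothness do not by themselves make a trained model cheap to predict. The cost depends on the order of smoothness and the number of poolings through the exponent (3).

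For the SVM specifically, we determine the exponent only at $r=1$. For $r\ge2$ it lies between $(3r-1)/2$ and $2r-1$, and closing this gap is open. It is also open whether Theorem 1(a) can be attained with encoders and decoders of size polynomial in $m$.

## A Proofs

### A.1 Upper Bounds: Theorems 1(a), 2(a) and 3

We use four classical facts about uniform approximation on $[-1,1]$ by polynomials of degree at most $k$.

- If $f^{(s-1)}$ is $R$-Lipschitz and $k\ge s$, the best error is at most $C_sRk^{-s}$ (Jackson).
- If $f$ is analytic and bounded by 1 in a fixed strip around the real axis, the best error is at most $Ce^{-ck}$, with constants depending on the strip (Bernstein).
- The best approximant depends continuously on $f$.
- The coefficients of a polynomial bounded by 1 have absolute sum at most $e^{Ck}$.

The constants in Lemmas 1 and 2 are absolute.

**Lemma 1 (Local features).** *Let $k\ge1$, $\delta>0$ and $\eta\ge\delta e^{-k}$. Suppose that for all $b\in\mathbb R$ and $y\in Y$, the function $u\mapsto\psi(b+\delta u,y)$ is within $\eta/2$ of a polynomial of degree at most $k$ on $[-1,1]$. Then there are $N\le de^{Ck}$ and continuous maps $F:\mathbb R^d\times Z\to\mathbb R^N$ and $W:B\to\mathbb R^N$ with*

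$$|\langle F(o,z),W(\Delta)\rangle-\psi(\langle o+\delta\Delta,x\rangle,y)|\le\eta\quad\text{for all }o,z,\Delta.$$

*Proof.* Let $P(u)=\sum_jc_ju^j$ be the best approximant for $b=\langle o,x\rangle$. Its coefficients are continuous in $(o,z)$. The constant $\psi(b,y)$ has error at most $2\delta$, so $|P-\psi(b,y)|\le4\delta$ on $[-1,1]$. Hence $\sum_{j\ge1}|c_j|\le\delta e^{C_0k}$ for an absolute $C_0$.

Put $\zeta=e^{-(C_0+1)k}/6$. Cover $B$ by at most $(Ck/\zeta)^d$ open balls of radius $\zeta/k$ with centers $a\in B$, and let $(\varphi_a)$ be a subordinate partition of unity. For each $1\le j\le k$, apply the Johnson–Lindenstrauss lemma to the tensors $a^{\otimes j}$. It gives vectors $w_{j,a}$ of dimension at most $Cd\zeta^{-2}\log(Ck/\zeta)$ with

$$|\langle w_{j,a},w_{j,a'}\rangle-\langle a,a'\rangle^j|\le\zeta.$$

Then $W_j=\sum_a\varphi_aw_{j,a}$ satisfies $|\langle W_j(x),W_j(\Delta)\rangle-\langle x,\Delta\rangle^j|\le3\zeta$. Take

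$$F=(c_0,c_1W_1(x),\dots,c_kW_k(x)),\qquad W=(1,W_1(\Delta),\dots,W_k(\Delta)).$$

The total error is at most $\eta/2+3\zeta\delta e^{C_0k}\le\eta$. ∎

**Lemma 2 (One cover for all ellipsoids).** *There is $U\subset\mathbb R^d$ with $|U|\le d^3e^{Ck}$ such that, for every $d\times d$ matrix $H$ with $\|H\|_F\le1$ and every $u\in B$, some $p\in U$ satisfies $\|H(u-p)\|\le5/\sqrt k$.*

*Proof.* Let $p\sim\mathcal N(0,I/k)$. By Markov's inequality, the symmetric set

$$O_H=\{a:\|Ha\|\le2/\sqrt k,\ \|a\|\le2\sqrt{d/k}\}$$

has probability at least $1/2$. Therefore

$$\Pr[p\in u+O_H]=e^{-k\|u\|^2/2}\,\mathbb E\big[\mathbf 1_{O_H}(p)\cosh(k\langle u,p\rangle)\big]\ge\tfrac12e^{-k/2}.$$

Take $(dk)^{-1/2}$-nets of $B$ and of the Frobenius unit ball. They give at most $(3\sqrt{dk})^{d^2+d}$ pairs $(u',H')$. By a union bound, some set $U$ of at most $d^3e^{Ck}$ samples meets every $u'+O_{H'}$. For the pair nearest to $(u,H)$ and the corresponding sample $p$,

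$$\|H(u-p)\|\le\|H(u-u')\|+\|H'(u'-p)\|+\|(H-H')(u'-p)\|\le\frac{1+2+2}{\sqrt k}.\qquad∎$$

**Lemma 3 (One round).** *Let $\theta^*=\mathcal A(S)$. Suppose that $\theta^*\in o+\delta_{t-1}B$ for some $o\in\mathcal C_{t-1}$, and that $F,W$ have accuracy $\eta_t$. Then $\theta_t$ is well defined and*

$$\theta^*\in\theta_t+K\eta_t\Sigma^{1/2}B.$$

*Consequently $\|\theta_t-\theta^*\|\le K\eta_t$, and $\theta^*\in o+\delta_tB$ for some $o\in\mathcal C_t$.*

*Proof.* For a candidate $\theta=o+\delta_{t-1}\Delta$, the vector $\lambda(\theta-T)$ is within $\eta_t$ of $\nabla L(\theta;S)$. The weight is therefore positive at $\theta^*$, and by continuity it has positive integral.

At any candidate of positive weight, $\|\nabla L(\theta;S)\|\le3\eta_t$. So $\|\theta-\theta^*\|\le3\eta_t/\lambda$ by (1). Stationarity of $\theta^*$ gives

$$\theta^*-T=\frac1{\lambda n}\sum_ib_ix_i,\qquad b_i=\langle F(o,z_i),W(\Delta)\rangle-\psi(\langle\theta^*,x_i\rangle,y_i),$$

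with $|b_i|\le\eta_t(1+6/\lambda)$. By Cauchy–Schwarz, $\langle u,\theta^*-T\rangle\le K\eta_t\|\Sigma^{1/2}u\|$ for every $u$. This means that $\theta^*-T\in K\eta_t\Sigma^{1/2}B$, and averaging preserves membership in this convex set.

The two consequences follow from $\|\Sigma^{1/2}\|_F^2=\operatorname{tr}\Sigma\le1$ and Lemma 2. ∎

**Proof of Theorems 1(a) and 2(a).** Jackson's theorem gives the approximation hypothesis of Lemma 1 when $J$ is large enough. The condition $\eta_t\ge\delta_{t-1}e^{-k}$ always holds for $s=1$. For fixed $r$ and $s$ it holds for large $k$, because $\delta_{t-1}$ is a constant times a fixed power of $1/k$.

By (2) and induction, Lemma 3 applies in every round. We have

$$\eta_1=J(\lambda k)^{-s},\qquad\eta_{t+1}=J\big(5K\eta_tk^{-3/2}\big)^s.$$

So the error $K\eta_r$ is $O(k^{-\gamma(r,s)})$. For $s=1$ it is at most $C^rk^{-(3r-1)/2}$.

Each round has width at most $|U|\,dN+d^2\le d^5e^{C_1k}$ for an absolute $C_1$. Choosing $k=\lfloor\log m/(6C_1)\rfloor$ makes this at most $m$. All the maps are continuous on the compact sets of realizable pooled vectors, and they extend continuously by Tietze's theorem. ∎

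**Proof of Theorem 3.** The function $u\mapsto\psi(b+u/\lambda,y)$ is analytic and bounded by 1 for $|\operatorname{Im}u|\le\pi\lambda/2$. By Bernstein's theorem, Lemma 1 applies with $\delta=1/\lambda$, $\eta=\varepsilon/K$ and $k=O(\log(2/\varepsilon))$. Run one round with this accuracy. Lemma 3 gives error at most $\varepsilon$. The output does not use $\Sigma$, so the width is $dN\le d^2(2/\varepsilon)^C$. ∎

### A.2 The Hard Distributions

We treat the ripple and SVM losses together. In this subsection, constants depend only on $\lambda$ and $s$ unless indicated.

**Gates.** Let $q$ be a large multiple of 4. For uniform $\xi\in\{\pm1\}^q$, put $M=\sum_j\xi_j$ and $\chi=\prod_j\xi_j$. We need three facts.

1. We have $\cos(\pi M/2)=\chi$ and $\mathbb E\chi=\mathbb E[\chi M]=0$.
2. We have $\big|\mathbb E[\chi|M|]\big|\ge1/(2\sqrt q)$.
3. For an absolute $\alpha\in(0,1]$, there is a symmetric function $g$ with $\mathbb E|g|=1$ and $\mathbb E[g|M|]\ge1/3$ that is orthogonal to all polynomials of degree less than $\alpha q$.

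The first is immediate. For the second, averaging $\xi_1\xi_2|M|$ over $\xi_1,\xi_2$ gives the indicator that the other bits sum to zero. Their product is constant on this event, which has probability at least $1/(2\sqrt q)$.

For the third, suppose that a polynomial $P$ is within $1/3$ of $|M|$ on the cube. Then $\frac12(P(1,\cdot)-P(-1,\cdot))$ is within $1/3$ of the $\pm1$-valued majority of $q-1$ bits. Paturi (1992) proved that this requires degree $\Omega(q)$. Linear programming duality now gives $g$, which we symmetrize and rescale.

**Keys.** Let $A=\lceil16^{1/\alpha}\rceil$ and $D=Aq$. There is a family $\mathcal V$ of at least $8^q$ subsets of $[D]$, each of size $q$, with pairwise intersections smaller than $\alpha q$. To see this, regard words in $[A]^q$ as subsets of $[q]\times[A]$ and choose greedily. Each choice excludes at most $2^qA^{(1-\alpha)q}$ words.

For $\xi\in\{\pm1\}^D$, let $\xi_v$ be its restriction to $v$. The functions $g(\xi_v)$, $v\in\mathcal V$, have disjoint Fourier supports, so they are orthogonal. Their squared $L^2$ norms are at most $2^q$, since $\mathbb E|g|=1$. Both statements also hold for $\chi$.

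**Scales.** We use $rD+2$ coordinates: a direction $e_*$ and blocks $0,\dots,r$. Block $t$ has size $D_t=D$ for $t<r$, and $D_r=1$. For $t<r$, block $t$ carries a key $v_t\in\mathcal V$. The set $v_r$ is the single coordinate of block $r$.

- For the ripple loss, put $b=0$, $x_*=0$ and $g_t=\chi$ for all $t$.
- For the SVM, fix $b>1$ with $\lambda b^2<1/4$. Put $x_*=e_*/b$, $g_1=g$, and $g_t=\chi$ for $t\ge2$.

Let $u_*=\langle be_*,x_*\rangle$ and $\kappa=\sqrt{(1-\|x_*\|^2)/2}$. Let $\omega>0$ be a small constant and $w=\omega/r$. Starting from $a_0=\omega/\sqrt q$, define

$$\tau_t=\frac{\kappa a_{t-1}}{\sqrt D},\qquad a_t=\frac{w\kappa p_t}{4(\lambda+6)D_t},$$

where the label $y_t$ and the strength $p_t$ are as follows.

| | $y_t$ | $p_t$ |
|---|---|---|
| ripple | $2\tau_t/\pi$ | $y_t^s$ |
| SVM, $t=1$ | $1$ | $\tau_1/6$ |
| SVM, $t\ge2$ | $1$ | $\tau_t/(4\sqrt q)$ |

The value $\psi(u_*+\tau_tM,y_t)$ equals $\tau_tM-1+y_t^s\chi$ for the ripple loss and $\tau_t(M-|M|)/2$ for the SVM. Facts 1–3 therefore give

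$$\Gamma_t:=\mathbb E[g_t\,\psi(u_*+\tau_tM,y_t)],\qquad|\Gamma_t|\ge p_t.$$

We also have $24a_t\le p_t\le\tau_t\le a_{t-1}$. Moreover, $\tau_1\asymp1/q$, $\tau_{t+1}\asymp p_t/(rq^{3/2})$ and $a_r\asymp p_r/r$. Comparing with (3), we obtain

$$a_r\ge c_r\,q^{-\gamma(r,s)}\ \ \text{(ripple)},\qquad a_r\ge(c/r)^rq^{-(2r-1)}\ \ \text{(SVM)}.\tag{4}$$

**Links.** For $1\le t\le r$, let $\xi$ be a sign vector in block $t-1$, let $\sigma=\pm1$, and let $i$ be a coordinate of block $t$. Define the data point

$$z_t(\xi,\sigma,i)=\big(x_*+\kappa\xi/\sqrt D+\kappa\sigma e_i,\ y_t\big)\in Z.$$

For $|\beta_t|\le1$, *link $t$* is the law of this point when $(\xi,\sigma,i)$ has density

$$|g_t(\xi_{v_{t-1}})|+\beta_t\,g_t(\xi_{v_{t-1}})\,\sigma\,\mathbf 1[i\in v_t]$$

with respect to the uniform distribution. Let $\mu$ give weight $w$ to each link and weight $1-\omega$ to a single anchor point. Obtain $\mu'$ from $\mu$ by increasing $\beta_r$ by $1/2$.

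**Lemma 4 (Separated models).** *There are $\beta_1,\dots,\beta_r\in[-\frac12,\frac12]$ independent of the keys, and an anchor depending only on $v_0$, such that $\|\mathcal A(\mu)-\mathcal A(\mu')\|\ge a_r$.*

*Proof.* We make $\theta^\circ=be_*+\sum_{t=0}^ra_t\mathbf 1_{v_t}$ stationary for $\mu$. Note that $\|\theta^\circ-be_*\|\le2\omega$. On link $t$,

$$\langle\theta^\circ,x\rangle=u_*+\tau_tM(\xi_{v_{t-1}})+\kappa a_t\sigma\mathbf 1[i\in v_t].$$

*Blocks $1,\dots,r$.* Consider a coordinate $j$ of block $t\ge1$. Only the regularizer and links $t$ and $t+1$ contribute to the gradient there. If $j\notin v_t$, all contributions vanish, by averaging over $\sigma$ in link $t$ and over $\xi_j$ in link $t+1$.

Now let $j\in v_t$. Link $t$ contributes

$$\frac{w\kappa}{D_t}\,\mathbb E\big[(\sigma|g_t|+\beta_tg_t)\,\psi(u_*+\tau_tM+\kappa a_t\sigma,y_t)\big]=:R_t+\frac{w\kappa}{D_t}\beta_t\Gamma_t'.$$

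Since $\psi$ is 2-Lipschitz, $|R_t|\le2a_t$ and $|\Gamma_t'-\Gamma_t|\le2a_t$. In particular, $|\Gamma'_t|\ge p_t/2$.

Link $t+1$ has gate $\chi$ and contributes

$$R_t'=\frac{w\kappa}{\sqrt D}\Big(\mathbb E[\xi_j\psi]+\beta_{t+1}\mathbb E\big[\xi_j\chi\,\sigma\mathbf 1[i\in v_{t+1}]\,\psi\big]\Big),$$

where $\psi$ is evaluated at the score and label of that link. We set $R'_r=0$. Flipping $\xi_j$ bounds the first expectation by $2\tau_{t+1}$ in absolute value, and flipping $\sigma$ bounds the second by $2a_{t+1}$. So $|R_t'|\le4a_t$ whenever $|\beta_{t+1}|\le1$.

By symmetry, none of these numbers depends on $j$ or on the keys. For $t=r,r-1,\dots,1$, solve

$$\lambda a_t+R_t+R_t'+\frac{w\kappa}{D_t}\beta_t\Gamma_t'=0$$

for $\beta_t$. This gives $|\beta_t|\le2(\lambda+6)a_tD_t/(w\kappa p_t)=1/2$.

*The anchor.* The remaining gradient of the regularizer and the links lies in the span of $e_*$ and block 0. Write it as $(1-\omega)f$. The vector $f$ depends only on $v_0$, and $f=\lambda be_*+O(\omega)$ uniformly in $r$ and $q$. For small $\omega$, we thus have $\|f\|\le1/2$ and $\langle\theta^\circ,f\rangle\le1/4$. The point

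$$x_\circ=\frac{2f}{1+\sqrt{1-4\langle\theta^\circ,f\rangle}}\in B$$

satisfies $\langle\theta^\circ,x_\circ\rangle\le1/2$ and $(\langle\theta^\circ,x_\circ\rangle-1)x_\circ=-f$. Give it label 0 for the ripple loss and label 1 for the SVM. In both cases $\psi(u,y)=u-1$ for $u\le1$, so this anchor cancels the remaining gradient. Hence $\mathcal A(\mu)=\theta^\circ$.

*Separation.* The block-$r$ coordinate of $\nabla L(\theta^\circ;\mu')$ has absolute value $w\kappa|\Gamma_r'|/2\ge(\lambda+6)a_r$. The claim follows from (1). ∎

For $0\le t\le r$, let $\mu_t$ be $\mu$ with the same anchor but with $\beta_{t+1},\dots,\beta_r$ set to zero. Since $|\chi|=1$, the measure $\mu_t$ depends only on $v_0,\dots,v_t$. Moreover, $\mu_t-\mu_{t-1}=w\beta_t\nu_t$, where

$$\int f\,d\nu_t=\mathbb E\big[g_t(\xi_{v_{t-1}})\,\sigma\mathbf 1[i\in v_t]\,f(z_t(\xi,\sigma,i))\big].$$

**Lemma 5 (Hidden links).** *For any $f$ with values in $[-1,1]^Q$ and a uniform $v_{t-1}\in\mathcal V$,*

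$$\mathbb E_{v_{t-1}}\max_{v_t}\Big\|\int f\,d\nu_t\Big\|_\infty\le\sqrt Q\,2^{-q}.$$

*Proof.* By Cauchy–Schwarz, the square of the maximum is at most

$$\sum_{j=1}^Q\mathbb E_{\sigma,i}\Big(\mathbb E_\xi\big[g_t(\xi_{v_{t-1}})f_j(z_t(\xi,\sigma,i))\big]\Big)^2.$$

The points $z_t(\xi,\sigma,i)$ do not depend on the keys. By Bessel's inequality, the sum of this expression over $v_{t-1}\in\mathcal V$ is at most $Q2^q$. Divide by $|\mathcal V|\ge8^q$ and apply Jensen's inequality. ∎

### A.3 Lower Bounds: Theorems 1(b) and 2(b)

An arbitrary decoder can exploit any nonzero difference between pooled vectors, so Lemma 5 alone is not enough. The next lemma lets us cancel small differences exactly. We work in the compact path-connected set $Z_0=B\times[0,1]$ for the ripple loss, and in $Z_0=B\times\{1\}$ for the SVM. Fix a filler point $z_\bullet\in Z_0$.

**Lemma 6 (Exact correction).** *Let $\Phi$ be a continuous map on $Z_0$ with at most $Q$ real components. There are $Q'\le Q$ and a map $f:Z_0\to[-1,1]^{Q'}$ with $f(z_\bullet)=0$ such that:*

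1. *Two multisets of equal size have the same $\Phi$-sum if and only if they have the same $f$-sum.*
2. *For every integer $N\ge12Q$, each vector in $[N/4,3N/4]^{Q'}$ is the $f$-sum of a multiset of $QN$ points.*

*Proof.* Let $Q'$ be the dimension of the span of the vectors $\Phi(z)-\Phi(z_\bullet)$. The case $Q'=0$ is trivial. Otherwise, choose points $z^1,\dots,z^{Q'}$ for which these vectors have the largest absolute determinant. Let $f(z)$ be the coordinates of $\Phi(z)-\Phi(z_\bullet)$ in the resulting basis. Then $f(z^j)=e_j$, Cramer's rule gives $\|f\|_\infty\le1$, and the first property holds.

Choose paths $\pi_j:[0,1]\to Z_0$ from $z_\bullet$ to $z^j$. For $u\in\mathbb R^{Q'}$, define

$$P(u)=\sum_j\Big(\lfloor u_j\rfloor e_j+f\big(\pi_j(u_j-\lfloor u_j\rfloor)\big)\Big).$$

This map is continuous, and $\|P(u)-u\|_\infty\le2Q$. For a target $a\in[N/4,3N/4]^{Q'}$, the map $u\mapsto a+u-P(u)$ sends the cube $a+[-2Q,2Q]^{Q'}$ into itself. Brouwer's theorem gives $u$ in this cube with $P(u)=a$, and then $0\le u_j\le N-1$.

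For each $j$, take $\lfloor u_j\rfloor$ copies of $z^j$ and the corresponding point on $\pi_j$. Pad with $z_\bullet$ to reach $QN$ points. ∎

**Proof of Theorems 1(b) and 2(b).** Fix an $(r,m)$-predictor.

*Parameters.* Put $Q=rm$ and $\vartheta=c_0a_r$, where $c_0=c_0(\lambda)$ is small. The number $\Lambda=1+2rD2^D$ bounds the support size of every measure in Appendix A.2. We require

$$d\ge rD+2,\qquad2^q\ge\frac{100(8Q)^{r+1}}\vartheta,\qquad X:=\frac{\vartheta n}{(8Q)^r}\ge100(\Lambda+Q).\tag{5}$$

By (4), the middle condition holds for some $q=\Theta(\log m)$ in Theorem 1, and for some $q=\Theta(r\log(rm))$ in Theorem 2. The other two conditions then follow from the hypotheses on $d$ and $n$.

Let $N_t=\lfloor X\rfloor(8Q)^{r-t}$. Reserve $r$ *compartments* of the dataset, the $t$-th holding $QN_t$ points. Together they hold at most $\vartheta n/4$ points. The other $n_0$ points form the *bulk*. A bulk *represents* a measure if its multiplicities are obtained by rounding $n_0$ times the masses up or down, with total $n_0$.

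*Invariant.* We build datasets $S_1,\dots,S_r$. Let $h_1,\dots,h_{t-1}$ be the first $t-1$ pooled vectors of $S_t$. Let $f_t$ be the map that Lemma 6 assigns to

$$\Phi_t=\big(\phi_1,\ \phi_2(\cdot;h_1),\ \dots,\ \phi_t(\cdot;h_1,\dots,h_{t-1})\big).$$

At stage $t$, the keys $v_0,\dots,v_{t-1}$ are fixed and the following hold.

1. The bulk of $S_t$ represents $\mu_{t-1}$.
2. Compartment $t$ has $f_t$-sum $(N_t/2)\mathbf 1$, and later compartments contain only $z_\bullet$.
3. For every choice of $v_t$, we have $\|\int f_t\,d\nu_t\|_\infty\le\sqrt Q\,2^{-q}$.

The map $f_1$ does not depend on the data. So we can choose $v_0$ by Lemma 5, and then build $S_1$ by Lemma 6.

*Induction step.* Let $t<r$. The dataset $S_t$ determines $h_t$, and hence the map $f_{t+1}$. Choose $v_t$ by applying Lemma 5 to $f_{t+1}$ and link $t+1$. Replace the bulk by one representing $\mu_t$, and fill compartment $t+1$ so that its $f_{t+1}$-sum is $(N_{t+1}/2)\mathbf 1$.

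By (5), these two changes move the $f_t$-sum in $\ell_\infty$ by at most

$$n\sqrt Q\,2^{-q}+2\Lambda+QN_{t+1}\le\frac X{100}+\frac X{50}+\frac{N_t}8\le\frac{N_t}4 .$$

By Lemma 6, we can refill compartment $t$ to cancel this movement exactly. The resulting dataset $S_{t+1}$ has the same $\Phi_t$-sum as $S_t$. Layer by layer, it therefore produces the same $h_1,\dots,h_t$. The invariant holds at stage $t+1$.

*Last step.* Starting from $S_r$, replace the bulk once by one representing $\mu$ and once by one representing $\mu'$. Both measures differ from $\mu_{r-1}$ by a multiple of $\nu_r$ with coefficient at most 1 in absolute value. So in both cases compartment $r$ can cancel the change in the $f_r$-sum.

We obtain datasets $S$ and $S'$ of size $n$ with identical $h_1,\dots,h_r$, and hence identical predictions. Their empirical measures are within $\vartheta/2+\Lambda/n\le\vartheta$ of $\mu$ and $\mu'$ in $\ell_1$. For small $c_0$, Lemma 4 and (2) give $\|\mathcal A(S)-\mathcal A(S')\|\ge a_r/2$. The predictor therefore errs by at least $a_r/4$ on one of them. Substituting our choice of $q$ into (4) proves both bounds. ∎

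### A.4 Random Datasets: Theorem 4

Choose $q$ as in Appendix A.3. Draw $v_0,\dots,v_{r-1}$ independently and uniformly from $\mathcal V$. Choose $\tilde\mu\in\{\mu,\mu'\}$ by a fair coin, and draw $S\sim\tilde\mu^{\otimes n}$. Define reference vectors by

$$\bar h_t=\int\phi_t(\cdot;\bar h_1,\dots,\bar h_{t-1})\,d\mu_{t-1}.$$

They do not depend on the coin, so Lemma 4 gives $\mathbb E\|\rho(\bar h)-\mathcal A(\tilde\mu)\|\ge a_r/2$.

The integrand defining $\bar h_t$ depends only on $v_0,\dots,v_{t-2}$. The difference $\tilde\mu-\mu_{t-1}$ is a combination of $\nu_t,\dots,\nu_r$ with coefficients at most $1/r$ in absolute value. By Lemma 5, replacing $\mu_{t-1}$ with $\tilde\mu$ changes the integral by at most $\sqrt m\,2^{-q}$ in expected $\ell_\infty$ norm. Replacing $\tilde\mu$ with the sample adds at most $\sqrt{m/n}$.

Let $E_t=\mathbb E\max_{j\le t}\|h_j-\bar h_j\|_\infty$, with $E_0=0$. The Lipschitz assumption on the encoders gives

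$$E_t\le(m+1)E_{t-1}+\sqrt m\,(2^{-q}+n^{-1/2}).$$

Since $\rho$ is $m$-Lipschitz, it follows that

$$\mathbb E\|\widehat{\mathcal A}(S)-\rho(\bar h)\|\le(m+1)^r\sqrt m\,(2^{-q}+n^{-1/2}).$$

Finally, given $\tilde\mu$, the gradient $\nabla L(\mathcal A(\tilde\mu);S)$ is an average of bounded, independent, mean-zero vectors. So (1) gives $\mathbb E\|\mathcal A(S)-\mathcal A(\tilde\mu)\|=O(n^{-1/2})$.

By (5), after enlarging the constant in the hypothesis on $n$, the last two errors sum to at most $a_r/4$. Hence $\mathbb E\|\widehat{\mathcal A}(S)-\mathcal A(S)\|\ge a_r/4$, and (4) completes the proof. ∎
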